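\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\Dom}{\mathbb{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cG}{\mathcal{G}}

\title{A Sharp Noise Threshold for the Exact Simulation\\ of Bipartite Entanglement with Bounded Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties measure a quantum state of local dimension $d$, with fixed numbers of outcomes, and their pair of outcomes passes through a fixed classical noise channel. We study the \emph{worst-case} communication that classical parties with shared randomness need in order to sample the result \emph{exactly}. Call the channel Euclidean if the probability of each output, as a function of the two outcomes, is a matrix of squared Euclidean distances. For every channel in the interior of the convex set of Euclidean channels, a number of bits independent of $d$ suffices for all states and measurements. For every non-Euclidean channel, the maximally entangled state requires $\Omega(d^{1/10})$ bits, even with interaction. In particular, for white noise on $n$ joint outcomes, the cost jumps from constant to exponential in the number of qubits as the noise rate falls through $n/(n+8)$. The lower bound needs no event of probability zero: it also applies to channels with positive entries, for which exact sampling takes only a constant \emph{expected} number of bits. Its proof maps functions of a random measurement to functions of Gaussian matrices and preserves positivity up to an error $\exp(-\Omega(d^{1/10}))$.

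\medskip\noindent\textbf{Keywords:} communication complexity, classical simulation of entanglement, exact sampling, noise threshold, Euclidean distance matrices, invariance principle.
\end{abstract}

\section{Introduction}\label{sc:intro}

Let $\Dom$ be a set of $n\ge2$ elements, and let $n_1,n_2\ge2$ be integers. A \emph{channel} is a family $W=(W_x)_{x\in\Dom}$ of nonnegative $n_1\times n_2$ matrices such that $\sum_xW_x(a,b)=1$ for all $a\in[n_1]$ and $b\in[n_2]$. Two parties, Alice and Bob, know $W$ and a density matrix $\rho$ on $\mathbb{C}^d\otimes\mathbb{C}^d$. Only Alice knows a measurement (\textsc{povm}) $\{A_a\}_{a\in[n_1]}$, and only Bob knows a measurement $\{B_b\}_{b\in[n_2]}$. Their task is to sample exactly the probability vector
\begin{equation}\label{eq:target}
p_x=\sum_{a,b}W_x(a,b)\,\pi(a,b),\qquad\text{where }\pi(a,b)=\Tr\big(\rho\,(A_a\otimes B_b)\big).
\end{equation}
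This is the distribution recorded in a Bell experiment whose outcomes are corrupted by $W$. The parties are classical. They may use unlimited shared and private randomness and any number of rounds, and their strategies are measurable. The \emph{cost} of a protocol is the largest number of bits that it ever exchanges. We let Bob announce the sample; other conventions change the cost by at most $\lceil\lg n\rceil$ bits, where $\lg$ is the base-two logarithm.

This is an instance of the remote sampling problem of Brassard, Devroye and Gravel~\cite{BDG}. (Their messages pass through a leader, which affects the cost by at most a factor of~2.) By adapting von Neumann's rejection algorithm~\cite{vN}, they sample exactly with finite expected communication. Their main open question is whether exact remote sampling can also be carried out with a worst-case guarantee.

For noiseless entanglement, this question goes back to Refs.~\cite{Maudlin,BCT}. One bit suffices for projective measurements on a Bell state~\cite{TB}. Regev and Toner~\cite{RT} proved that two bits suffice in \emph{every} dimension if only the parity of two binary outcomes has to be correct. Recently, de Gois, Santos and Vieira~\cite{GSV} showed that no bounded message can reproduce the full distribution once $d\ge4$, even for binary outcomes, and Castellano, Sekatski and Brunner~\cite{CSB} extended this to the expected size of the message alphabet.

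These impossibility proofs examine a probability near a point where it vanishes, and the obstruction disappears under any amount of noise. Indeed, if all entries of $W$ are positive, then $O(d)$ bits suffice (Theorem~\ref{thm:positive}). Furthermore, Shi and Zhu~\cite{SZ} showed that a constant number of bits achieves any constant error in every dimension; see also Ref.~\cite{DKLR}. One could therefore expect that a little noise would extend the Regev--Toner theorem to the full distribution. We show that it does not, and we determine which noise does.

\begin{Definition}\label{def:euclid}
An $n_1\times n_2$ matrix $M$ is \emph{Euclidean} if there are points $f(a)$ and $g(b)$ in a Euclidean space such that $M(a,b)=\|f(a)-g(b)\|^2$ for all $a$ and $b$. A channel is \emph{Euclidean} if every $W_x$ is Euclidean. It has \emph{slack} $\eta>0$ if, in addition, some $W_{x_0}$ remains Euclidean when $\eta$ is subtracted from all its entries.
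\end{Definition}

Our main result is the following dichotomy, in which $W$ is fixed and $d$ grows.
\begin{itemize}
\item If $W$ is Euclidean with slack $\eta\le1/2$, a single message of $O(n\log(1/\eta))$ bits suffices, whatever the dimension, the state and the measurements (Theorem~\ref{thm:upper}).
\item If $W$ is not Euclidean, every exact protocol for projective measurements on the maximally entangled state has cost $\Omega(d^{1/10})$ (Theorem~\ref{thm:lower}).
\end{itemize}
The Euclidean channels form a closed convex set whose interior points all have slack. The only channels left undecided thus lie on its boundary, a set of measure zero.

For example, suppose that with probability $\delta$ the pair of outcomes is replaced by a uniformly random pair, so that $n=n_1n_2$. Corollary~\ref{cor:thresholds} and Theorem~\ref{thm:positive} give the following numbers of bits for exact simulation.
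\begin{center}
\begin{tabular}{l|cc}
noise rate & expected & worst case\\\hline
$0<\delta<n/(n+8)$ & $O(1)$ & $\Omega(d^{1/10})$ and $O(d)$\\
$n/(n+8)<\delta\le1$ & $O(1)$ & $O(1)$
\end{tabular}
\end{center}
For binary outcomes, the threshold is $1/3$. In the first row, all probabilities are bounded away from zero, and a total variation error of $1/\mathrm{poly}(d)$ can be achieved with $O(\log d)$ bits. Removing that error makes the cost exponential in the number $\lg d$ of qubits. We are not aware of any earlier lower bound that grows with $d$ for a fixed channel with positive entries.

The protocols are given in Section~\ref{sc:upper}. Section~\ref{sc:transfer} contains the main technical result, which is applied in Section~\ref{sc:lower}. The idea is as follows. The correlations between two random measurements are constrained by the positivity of probabilities, whereas those between two Gaussian vectors are constrained only by the Cauchy--Schwarz inequality. We show that a short protocol for random measurements can be transported to Gaussian inputs. If the channel is not Euclidean, some Gaussian correlation then forces it to produce a negative probability.

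Several ingredients have precedents. The Gaussian relaxation resembles macroscopic locality~\cite{NW}. Linear functionals that are almost nonnegative on products are used in lower bounds for linear programs~\cite{CLRS,KMR}; see Ref.~\cite{Fawzi} for polyhedral approximations of the positive semi-definite cone. Smoothing, truncating and passing to Gaussians is the scheme of the invariance principle~\cite{MOO}, which was applied to communication in Ref.~\cite{CGMS}. Our integration by parts is a form of Stein's method for Haar measure~\cite{CM}. Such comparisons normally have a polynomially small error, which could give only a logarithmic lower bound here. The new step is a comparison with \emph{multiplicative} error, obtained by measuring a polynomial against the norm of all its derivatives at the same point.

\section{Remote Sampling with Bounded Communication}\label{sc:upper}

We begin with three facts.

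\begin{fact}\label{fact:cone}
The Euclidean matrices form a closed convex cone that contains the nonnegative constant matrices. Sums correspond to orthogonal sums of configurations, and positive multiples to dilations. For closedness, we may work in dimension $n_1+n_2$ with $f(1)=0$. If the entries are at most $K$, all the points then have norm at most $2\sqrt K$, and compactness applies.
\end{fact}

\begin{fact}[Regev and Toner~\cite{RT}]\label{fact:RT}
Suppose that Alice and Bob hold real unit vectors $U$ and $V$ of any finite dimension. With shared randomness and two bits from Alice to Bob, they can produce signs $e_A$ and $e_B$, respectively, such that $\E(e_Ae_B)=\langle U,V\rangle$.
\end{fact}

\begin{fact}\label{fact:coin}
Let $M(a,b)=\|f(a)-g(b)\|^2$, where all the points have norm at most $R$. After receiving four bits from Alice, Bob can toss a coin whose probability of heads is exactly
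\[
\frac1{4R^2}\sum_{a,b}M(a,b)\,\pi(a,b).
\]
To see this, purify $\rho$ and append fixed local ancillas, which gives a unit vector $\Psi$ known to both parties. By Naimark's theorem, each party can replace its own measurement by a projective one, $\{P_a\}$ or $\{Q_b\}$, so that $\pi(a,b)=\|P_aQ_b\Psi\|^2$. Alice knows $U=\sum_af(a)\otimes P_a\Psi$ and Bob knows $V=\sum_bg(b)\otimes Q_b\Psi$. Both vectors have norm at most $R$. Since the vectors $P_aQ_b\Psi$ are orthogonal,
\[
\|U-V\|^2=\Big\|\sum_{a,b}\big(f(a)-g(b)\big)\otimes P_aQ_b\Psi\Big\|^2=\sum_{a,b}M(a,b)\,\pi(a,b).
\]
Apply Fact~\ref{fact:RT} to the directions of $U$ and $V$, regarded as real vectors (any direction will do for a zero vector). The numbers $y_A=e_A\|U\|$ and $y_B=e_B\|V\|$ satisfy $\E(y_A-y_B)^2=\|U-V\|^2$. Alice now tells Bob on which side of $y_A$ each of two shared independent uniform points of $[-R,R]$ falls. He declares heads if both lie between $y_A$ and $y_B$, which has conditional probability $(y_A-y_B)^2/4R^2$.
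\end{fact}

These coins allow rejection sampling with an acceptance rate that does not depend on the measurements. The slack absorbs the event that many consecutive proposals are rejected. This gives Algorithm~\ref{algo:bounded}. By Fact~\ref{fact:cone}, slack can always be decreased, so the assumption $\eta\le1/2$ is harmless.

\begin{algorithm}[ht]
\caption{Exact sampling for a Euclidean channel with slack $\eta\le1/2$ at $x_0$}\label{algo:bounded}
\begin{algorithmic}[1]
\STATE Let $M_{x_0}=W_{x_0}-\eta$, and $M_x=W_x$ for $x\ne x_0$
\STATE Let $N=\lceil32n\ln(1/\eta)\rceil$ and $\zeta=\big(1-\frac{1-\eta}{16n}\big)^N$
\FOR{$i=1$ \TO $N$}
\STATE Draw $X_i$ uniformly in $\Dom$ from the shared randomness
\STATE Toss the coin of Fact~\ref{fact:coin} for $M_{X_i}$, with $R=2$ \COMMENT{Alice sends four bits}
\ENDFOR
\IF{some coin came up heads}
\STATE With probability $(1-\eta)/(1-\zeta)$, Bob returns the $X_i$ of the first such coin
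\ENDIF
\STATE In all other cases, Bob returns $x_0$
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:upper}
Let $W$ be Euclidean with slack $\eta\le1/2$. For every dimension, state and pair of measurements, Algorithm~\ref{algo:bounded} samples Eq.~(\ref{eq:target}) exactly, using one message of $4\lceil32n\ln(1/\eta)\rceil$ bits.
\end{Theorem}

\begin{proof}
Each $M_x$ is Euclidean with entries at most 1, so $R=2$ is allowed. Let $p'_{x_0}=p_{x_0}-\eta$, and $p'_x=p_x$ otherwise. A trial proposes $x$ and gives heads with probability $p'_x/16n$. These probabilities add up to $(1-\eta)/16n$. Hence all trials fail with probability $\zeta\le e^{-N/32n}\le\eta$, and otherwise the first successful proposal has distribution $p'/(1-\eta)$. Bob returns such a proposal with total probability $1-\eta$, and reaches the last line with probability $\eta$. His output therefore has distribution $p$. Alice needs no reply, so she can send all her bits at once.
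\end{proof}

For comparison with the lower bound, we record what can be done without the Euclidean condition.

\begin{Theorem}\label{thm:positive}
Suppose that all entries of $W$ are positive. With constants depending only on $W$, Eq.~(\ref{eq:target}) can be sampled exactly
\begin{enumerate}
\item by a protocol of cost $O(d)$;
\item by a protocol that uses more than $k$ bits with probability $O(e^{-\Omega(k)})$, uniformly in the dimension, the state and the measurements.
\end{enumerate}
The second protocol uses $O(1)$ expected bits, and truncating it gives error $\varepsilon$ at cost $O(\log(2/\varepsilon))$.
\end{Theorem}

\begin{proof}
Let $w_0\in(0,1/2)$ be a lower bound on the entries of $W$.

For the first protocol, Alice samples her outcome $a$, and then a unit vector $\psi$ from the spectral decomposition of Bob's conditional state. Thus $p_x=\E\langle\psi,N_x\psi\rangle$, where the operators $N_x=\sum_bW_x(a,b)B_b$ sum to $I$ and lie between $w_0I$ and $I$. Let $\epsilon=w_0/6$. Alice rounds each real coordinate of $\psi$, randomly and without bias, to an adjacent multiple of $\epsilon/\sqrt{2d}$. She does so twice independently and sends $a$ and the two results $y,y'$. The integers that describe $y$ and $y'$ have absolute values adding up to $O(d/\epsilon)$, so $O(d)$ bits suffice. Bob outputs $x$ with probability
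\[
\mathrm{Re}\langle y,N_xy'\rangle+\big(1-\mathrm{Re}\langle y,y'\rangle\big)/n .
\]
These numbers sum to 1 and have expectation $p_x$. They are at least $w_0-6\epsilon=0$ because $y$ and $y'$ are within distance $\epsilon$ of $\psi$.

For the second protocol, take orthonormal vectors $e_0,\ldots,e_{n_1}$. Set $f(a)=e_a$ and $g(b)=t_be_0-\frac12\sum_aW_x(a,b)e_a$, with $t_b$ chosen so that $\|g(b)\|^2=n_1/4$. Then $\|f(a)-g(b)\|^2=W_x(a,b)+1+n_1/4$. Fact~\ref{fact:coin} with $R=n_1$ gives a coin whose bias is a known increasing affine function of $p_x\in[w_0,1-w_0]$. Nacu and Peres~\cite{NP} proved that for any real analytic function $\chi$ from a closed subinterval of $(0,1)$ into $(0,1)$, a coin of bias $\chi(q)$ can be produced from a coin of unknown bias $q$ in that subinterval, using a number of tosses with a uniform exponential tail. By requesting tosses one at a time, Bob can therefore accept a uniform proposal $x$ with probability $p_x$. He repeats until acceptance. The number of proposals is geometric with mean $n$, and the trials are independent, so the total communication also has an exponential tail.
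\end{proof}

\section{From Random Measurements to Gaussian Matrices}\label{sc:transfer}

Fix $\mu\in(0,1]$. Let $\alpha$ be a probability vector on $[n_1]$ such that every $\alpha_a$ is at least $\mu$ and every $\alpha_ad$ is an integer. In this section, $C$ denotes a constant that depends only on $\mu$ and may change from line to line.

Let $\{P_a\}$ be a projective measurement on $\mathbb{C}^d$ with ranks $\alpha_ad$, conjugated by a Haar-random unitary. Put $s=n_1-1$ and choose real functions such that $1,\varphi_1,\ldots,\varphi_s$ is an orthonormal basis of $L^2(\alpha)$. We encode the measurement by $Z=(Z_1,\ldots,Z_s)$, where
\begin{equation}\label{eq:Z}
Z_u=\sqrt d\,\sum_a\varphi_u(a)P_a,\qquad\text{so that}\qquad P_a=\alpha_a\Big(I+\frac1{\sqrt d}\sum_u\varphi_u(a)Z_u\Big).
\end{equation}
Each $Z_u$ has operator norm at most $C\sqrt d$, and
\begin{equation}\label{eq:relations}
\Tr Z_u=0,\qquad Z_uZ_v=d\,\delta_{uv}I+\sqrt d\,Z_{uv},
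\end{equation}
where $Z_{uv}$ is a linear combination of $Z_1,\ldots,Z_s$ with coefficients bounded by $C$.

Let $\mathcal V$ be the real Euclidean space of $s$-tuples of Hermitian $d\times d$ matrices, with inner product $\sum_u\Tr(Y_uY'_u)$. Let $G$ be a standard Gaussian vector in $\mathcal V$, independent of $Z$. For a function $f$ on $\mathcal V$, the matrices $\nabla_uf$ are defined by requiring that the derivative of $f$ in direction $A$ be $\sum_u\Tr(A_u\nabla_uf)$. Each differentiation thus creates three indices: a \emph{colour} $u$, a \emph{row} and a \emph{column}. Norms of tensors are Hilbert--Schmidt norms. We write $y_-=\max(-y,0)$.

The goal of this section is the following result.

\begin{Theorem}\label{thm:transfer}
For all $\mu,t\in(0,1]$, there are $c_1>0$ and $d_0$ with the following property. For $d\ge d_0$, there is a bounded linear map $\cG$ of finite rank, from real square-integrable functions of $Z$ to real polynomials in $G$, such that:
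\begin{enumerate}
\item $\cG1=1$, and $\cG$ maps $\Tr(AZ_u)$ to $e^{-2t}\,\Tr(AG_u)$ for every traceless Hermitian $A$;
\item if $0\le F\le1$, then $\E(\cG F)^2\le2$ and $\E(\cG F)_-^2\le\exp(-c_1d^{1/10})$.
\end{enumerate}
\end{Theorem}

\subsection{Preliminaries}

Let $\{E_\iota\}$ be an orthonormal basis of the Hermitian $d\times d$ matrices. Let $\partial_\iota$ denote differentiation at $\vartheta=0$ along the flow $Z_u\mapsto e^{\mathrm i\vartheta E_\iota}Z_ue^{-\mathrm i\vartheta E_\iota}$, and put $\Delta=\frac1{2d}\sum_\iota\partial_\iota^2$. The heat semigroup $e^{t\Delta}$ averages over random conjugations, so it preserves the inequalities $0\le F\le1$. From $\sum_\iota E_\iota AE_\iota=(\Tr A)I$, we get $\Delta Z_u=-Z_u$.

\begin{fact}[Integration by parts]\label{fact:stein}
For every smooth complex-valued $f$ on $\mathcal V$,
\[
\E\big(f(Z)Z_u\big)=\E(\tau\nabla f)_u,\qquad\text{where }(\tau A)_u=\frac1{2d}\sum_v\big[Z_u,[Z_v,A_v]\big].
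\]
Indeed, invariance of Haar measure gives $\sum_\iota\E\,\partial_\iota(f\,\partial_\iota Z_u)=0$. It remains to substitute $\partial_\iota Z_u=\mathrm i[E_\iota,Z_u]$ and $\partial_\iota f=\mathrm i\,\Tr\big(E_\iota\sum_v[Z_v,\nabla_vf]\big)$.

The map $\tau$ has operator norm at most $C$. By Eq.~(\ref{eq:relations}),
\begin{equation}\label{eq:tau}
(\tau A)_u=A_u+\frac1{2\sqrt d}\sum_v\big(Z_{uv}A_v+A_vZ_{uv}\big)-\frac1{2d}\sum_v\big(Z_uA_vZ_v+Z_vA_vZ_u\big).
\end{equation}
\end{fact}

A tensor with row and column indices is \emph{traceless} if the contraction of any one row index with any one column index vanishes. Let $H_k$ be the span of the polynomials
\begin{equation}\label{eq:Hk}
Y\longmapsto\sum_{i_1,j_1,\ldots,i_k,j_k}T_{i_1j_1,\ldots,i_kj_k}\,(Y_{u_1})_{j_1i_1}\cdots(Y_{u_k})_{j_ki_k},
\end{equation}
with $T$ traceless and arbitrary colours $u_1,\ldots,u_k$. This space is closed under complex conjugation. Let $H_{\le D}$ consist of the real-valued elements of $H_0+\cdots+H_D$. All derivative tensors of an element $h\in H_{\le D}$ are traceless, for every choice of their colours. In particular, $h$ is harmonic on $\mathcal V$, and therefore
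\begin{equation}\label{eq:mean}
\E\,h(y+\sigma G)=h(y)\qquad(y\in\mathcal V,\ \sigma\ge0).
\end{equation}

\begin{fact}\label{fact:spectrum}
The spaces $R_k=\{h(Z):h\in H_k\}$ form an orthogonal decomposition of the square-integrable functions of $Z$. Each is invariant under $\Delta$, and $-\Delta\ge k/2$ on $R_k$.

To prove completeness, note that every tensor is the sum of a traceless tensor and of tensors in which a Kronecker symbol joins a row to a column, since the latter span the orthogonal complement of the former. When inserted in Eq.~(\ref{eq:Hk}) at $Y=Z$, a Kronecker symbol creates a factor $\Tr Z_u$ or an entry of $Z_uZ_v$, so Eq.~(\ref{eq:relations}) lowers the degree. By induction, the $R_k$ span all polynomials in $Z$, which are dense.

For the rest, we use the classical decomposition of traceless tensors with $k$ rows and $k$ columns~\cite{Koike}. Each irreducible constituent under $U(d)$ has a highest weight $\lambda_1\ge\cdots\ge\lambda_d$ whose positive entries sum to $k$ and whose negative entries sum to $-k$. Different values of $k$ thus give inequivalent representations, which proves orthogonality. On such a constituent, $-2d\Delta$ is the Casimir operator, with eigenvalue $\sum_i\lambda_i(\lambda_i+d+1-2i)$. Suppose that there are $l$ positive and $l'$ negative entries. Drop the terms $\lambda_i^2$ and apply Chebyshev's sum inequality to each of the two groups. The eigenvalue is then at least $k(d-l)+k(d-l')\ge kd$.
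\end{fact}

\begin{fact}[Gaussian Bernstein inequalities; compare Ref.~\cite{EI}]\label{fact:bernstein}
Every polynomial $g$ of degree at most $D$ on $\mathcal V$ satisfies
\[
\E\|\nabla^mg(G)\|^2\le D^m\,\E|g(G)|^2\qquad\text{and}\qquad\E\|\nabla^mg(G)\|\le(2D)^m\,\E|g(G)|.
\]
The first inequality follows from the Hermite expansion. For the second, it suffices by induction to treat $m=1$ for $g$ with values in a Euclidean space. Let $G'$ be an independent copy of $G$. Then $g(G\cos\vartheta+G'\sin\vartheta)$ is a trigonometric polynomial of degree at most $D$. The interpolation formula of M.~Riesz~\cite{Zygmund} expresses its derivative at $0$ as a fixed linear combination of its values, with coefficients of total absolute value $D$. Hence $\E\|\nabla g(G)[G']\|\le D\,\E\|g(G)\|$. Finally, every linear map $A$ satisfies $\E\|AG'\|\ge\sqrt{2/\pi}\,\|A\|$, by the singular value decomposition and concavity of the square root.
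\end{fact}

\subsection{A comparison with multiplicative error}

Fix an integer $D\ge1$, a real number $L\ge D$ and a nonzero $h\in H_{\le D}$. We collect all the derivatives of $h$ into one vector in a real Euclidean space $\mathcal K$:
\[
J(y)=\big(L^{-m}\nabla^mh(y)\big)_{m=0}^D,\qquad\omega(y)=\frac{h(y)}{\|J(y)\|}\in[-1,1].
\]
The vector $J(y)$ never vanishes, because the highest nonzero derivative of $h$ is constant. Its useful property is the \emph{pointwise} inequality
\begin{equation}\label{eq:jet}
\|\nabla^mJ(y)\|\le L^m\|J(y)\|\qquad(m\ge0).
\end{equation}

Let $y=\xi Z+y_0$, where $\xi\in[0,1]$ and $y_0\in\mathcal V$ are fixed. A \emph{diagram of order $r$} is a tensor-valued function of $Z$ constructed as follows. Start with
\[
L^{-m-m'}\,(\nabla^mJ)(y)\otimes(\nabla^{m'}J)(y),\qquad0\le m,m'\le D.
\]
Among its $m+m'$ rows and $m+m'$ columns, select disjoint pairs $(i,j)$, each made of one row and one column. For each pair, multiply by $M_{ji}$ and sum over $i$ and $j$, where $M$ is one of $Z_1,\ldots,Z_s$ for exactly $r$ of the pairs and $M=I$ for the others. The two indices in $\mathcal K$ are either contracted with each other or left free. All other indices, including the colours, are left free.

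The next lemma says that each contraction with $Z_u$ costs much less than $\|Z_u\|=d$, even under a weight that may concentrate on a very rare event.

\begin{Lemma}\label{lem:diagram}
Let $L\le\Lambda\le d^{1/4}$, with $d$ larger than a constant depending only on $\mu$. Let $w>0$ be a smooth function on $\mathcal V$ such that $\|\nabla w\|\le\Lambda w$. Every diagram $T$ of order $r$ satisfies
\[
\E\big(w(Z)\|T\|^2\big)\le(C\Lambda)^{2r}\,\E\big(w(Z)\|J(y)\|^4\big).
\]
\end{Lemma}

\begin{proof}
Write $\|T\|_w=(\E\,w\|T\|^2)^{1/2}$, and let $a_r$ be the maximum of $\|T\|_w$ over diagrams of order $r$. Put $a_r=0$ if $r<0$ or $r>2D$, in which case there are no diagrams.

A diagram of order 0 vanishes if one of its pairs lies within a single factor, by tracelessness. Otherwise, it is a partial contraction of one factor with the other, and its norm is at most the product of their norms. Eq.~(\ref{eq:jet}) gives $a_0^2\le\E(w\|J\|^4)$.

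Let $T$ have order $r\ge1$. Opening one pair, write $T=\sum_{i,j}(Z_u)_{ji}T'_{ij}$, where $T'$ has order $r-1$. In this proof, gradients of diagrams are taken with respect to $Z\in\mathcal V$. Fact~\ref{fact:stein} gives
\[
\|T\|_w^2=\sum_{i,j}\E\big((Z_u)_{ji}\,w\langle T,T'_{ij}\rangle\big)=\sum_{i,j}\E\Big(\tau\nabla\big(w\langle T,T'_{ij}\rangle\big)\Big)_{u,ji}.
\]
When the derivative falls on $w$ or on $T$, we use the bound on the operator norm of $\tau$ and the Cauchy--Schwarz inequality. Thus
\begin{equation}\label{eq:rec}
\|T\|_w^2\le C\big(\Lambda\|T\|_w+\|\nabla T\|_w\big)\|T'\|_w+\|T\|_w\|S\|_w,\qquad S=\sum_{i,j}(\tau\nabla T'_{ij})_{u,ji}.
\end{equation}

Differentiating either of the two factors involving $J$ produces $\xi L$ times a diagram of the same order, or zero. Differentiating one of the inserted matrices opens its pair and lowers the order by one. Therefore
\begin{equation}\label{eq:gradT}
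\|\nabla T\|_w\le2La_r+ra_{r-1}.
\end{equation}

Likewise, $\nabla T'$ consists of two diagrams of order $r-1$, multiplied by $\xi L$, and of $r-1$ diagrams of order $r-2$. In each of them, the row $k$ and the column $l$ of the gradient are free indices of the diagram, distinct from $i$ and $j$. By Eq.~(\ref{eq:tau}), $(\tau A)_u$ is a combination of at most $C$ terms $MA_vM'$, with coefficients bounded by $C$, where
\[
M,M'\in\{I,\ Z_1/\sqrt d,\ \ldots,\ Z_s/\sqrt d\}.
\]
In $S$, such a term contracts the pair $(k,j)$ with $M$ and the pair $(i,l)$ with $M'$. It also fixes a colour, which cannot increase the norm. The result is again a diagram, with a factor $d^{-1/2}$ for each unit by which the order has increased. Hence
\begin{equation}\label{eq:S}
\|S\|_w\le CL\Big(a_{r-1}+\frac{a_r}{\sqrt d}+\frac{a_{r+1}}d\Big)+Cr\Big(a_{r-2}+\frac{a_{r-1}}{\sqrt d}+\frac{a_r}d\Big).
\end{equation}

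Take $B\ge1$, and suppose that $a_r/B^r$ attains a positive maximum at some $r\ge1$. Then $a_{r+k}\le B^ka_r$ for every integer $k$. Apply Eqs.~(\ref{eq:rec})--(\ref{eq:S}) to a diagram attaining $a_r$, and divide by $a_r^2$. Since $L\le\Lambda$ and $r\le2D\le2\Lambda$, we obtain
\[
1\le C'\Big(\frac\Lambda B+\frac\Lambda{\sqrt d}+\frac{\Lambda B}d\Big),
\]
where $C'\ge1$ depends only on $\mu$. This is false for $B=2C'\Lambda$ and large $d$, because $\Lambda\le d^{1/4}$. For that value of $B$, we conclude that $a_r\le B^ra_0$ for all $r$.
\end{proof}

We now move from $Z$ to $G$ along the path $Y_\nu=\sqrt{1-\nu}\,Z+\sqrt\nu\,G$, for $0\le\nu\le1$. Our test functions are
\[
\Phi_\kappa=\|J\|^2e^{-\kappa\omega}\qquad(\kappa\ge0).
\]
For large $\kappa$, they heavily penalize the points at which $h$ is negative and not small compared with its derivatives.

\begin{Lemma}\label{lem:interp}
Suppose that $\Lambda=(\kappa+2)L\le d^{1/4}$, with $d$ as in Lemma~\ref{lem:diagram}. If $\Phi=\Phi_\kappa$, or if $\kappa=0$ and $\Phi=h^2$, then
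\[
\Big|\frac{\mathrm d}{\mathrm d\nu}\E\,\Phi(Y_\nu)\Big|\le\frac{C\Lambda^3}{\sqrt d}\;\E\,\Phi_\kappa(Y_\nu)\qquad(0<\nu<1).
\]
\end{Lemma}

\begin{proof}
In both cases $\Phi=\phi(J)$, where $\phi(z)=\|z\|^2\psi(\omega)$ and $\omega=\langle e_0,z\rangle/\|z\|$. Here $e_0\in\mathcal K$ selects the coordinate $h$ of $J$, and $\psi(\omega)$ is $e^{-\kappa\omega}$ or $\omega^2$. The gradient of $\phi$ is
\[
(2\psi-\omega\psi')\,z+\|z\|\,\psi'\,e_0,
\]
whose norm is at most $C(\kappa+2)e^{-\kappa\omega}\|z\|$. The Hessian of $\phi$ is a scalar multiple of the identity plus an operator of rank at most two. The absolute value of the scalar and the Hilbert--Schmidt norm of that operator are both at most $C(\kappa+2)^2e^{-\kappa\omega}$.

In particular, $\Phi$ and its first two derivatives have polynomial growth. We may differentiate under the expectation and integrate by parts, in $G$ as usual and in $Z$ by Fact~\ref{fact:stein}. This yields
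\[
\frac{\mathrm d}{\mathrm d\nu}\E\,\Phi(Y_\nu)=\frac12\sum_{u,i,j}\E\Big((\mathrm{Id}-\tau)\nabla(\nabla_u\Phi)_{ij}\Big)_{u,ji},
\]
where the derivatives of $\Phi$ are evaluated at $Y_\nu$. The identity cancels the first term of Eq.~(\ref{eq:tau}). Each remaining term contracts $\nabla^2\Phi$ with $r\in\{1,2\}$ of the matrices $Z_v$ and carries a factor $d^{-r/2}$.

By the chain rule, $\nabla^2\Phi$ is the Hessian of $\phi$ applied to $\nabla J\otimes\nabla J$, plus the gradient of $\phi$ applied to $\nabla^2J$. The scalar part of the Hessian gives diagrams whose indices in $\mathcal K$ are contracted. The part of rank two is bounded through diagrams in which they are free. The gradient term is bounded through diagrams built from $\nabla^2J\otimes J$, again with free indices in $\mathcal K$. Consequently, the derivative is bounded in absolute value by a sum of at most $C$ terms of the form
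\[
C\Lambda^2d^{-r/2}\,\E\big(e^{-\kappa\omega}\|T\|\big),\qquad T\text{ a diagram of order }r\in\{1,2\}.
\]

Condition on $G$ and take $w=e^{-\kappa\omega}/\|J\|^2$, evaluated at $Y_\nu$ and regarded as a function of $Z$. Eq.~(\ref{eq:jet}) gives $\|\nabla\omega\|\le L$ and $\|\nabla\ln\|J\|^2\|\le2L$, so $\|\nabla w\|\le\Lambda w$. Since $w\|J\|^4=\Phi_\kappa$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:diagram} give
\[
\E\big(e^{-\kappa\omega}\|T\|\big)\le\big(\E\,w\|T\|^2\big)^{1/2}\big(\E\,\Phi_\kappa\big)^{1/2}\le(C\Lambda)^r\,\E\,\Phi_\kappa .
\]
Averaging over $G$ and using $\Lambda\le\sqrt d$ completes the proof.
\end{proof}

\subsection{Transfer of positivity}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Set
\[
\gamma=e^{-t},\qquad\sigma=\sqrt{1-\gamma^2},\qquad D=\lfloor c_0d^{1/10}\rfloor,\qquad L=4D/\sigma,\qquad\kappa=tD/2,
\]
where $c_0>0$ will be chosen small in terms of $\mu$ and $t$. For large $d$, we have $1\le\kappa\le D$ and $(\kappa+2)L\le d^{1/4}$. Consider first any nonzero $h\in H_{\le D}$.

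\emph{Step 1: comparison of norms.} Fact~\ref{fact:bernstein} gives $\E\|J(G)\|^2\le2\,\E h(G)^2$. Apply Lemma~\ref{lem:interp} with parameter $0$ in place of $\kappa$, and note that $L^3/\sqrt d$ tends to 0. The choice $\Phi=\Phi_0$ gives $\E\|J(Y_\nu)\|^2\le4\,\E h(G)^2$ for all $\nu$ when $d$ is large. The choice $\Phi=h^2$ then gives $|\E h(G)^2-\E h(Z)^2|\le\frac12\E h(G)^2$. Therefore
\begin{equation}\label{eq:norms}
\E h(G)^2\le2\,\E h(Z)^2\qquad\text{and}\qquad\E\|J(Z)\|^2\le8\,\E h(Z)^2 .
\end{equation}
In particular, an element of $H_{\le D}$ is determined by its restriction to the support of $Z$.

\emph{Step 2: the set $\mathcal B=\{y:\omega(y)<-1/4\}$ is negligible.} With $\Lambda=(\kappa+2)L\le3\kappa L$, we have
\[
\frac{C\Lambda^3}{\sqrt d}\le\kappa\cdot\frac{1728\,C\,D^5}{\sigma^3\sqrt d}\le\frac\kappa8
\]
if $c_0$ is small enough. Lemma~\ref{lem:interp} gives $\E\,\Phi_\kappa(G)\le e^{\kappa/8}\,\E\,\Phi_\kappa(Z)$. Separating the cases $\omega\ge-1/\kappa$ and $\omega<-1/\kappa$, we see that
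\[
\Phi_\kappa\le e\|J\|^2+\kappa^2e^\kappa h_-^2
\]
everywhere. On $\mathcal B$, we also have $h^2\le\|J\|^2\le e^{-\kappa/4}\Phi_\kappa$. Together with Eq.~(\ref{eq:norms}), these inequalities imply
\begin{equation}\label{eq:bad}
\E\big(h^2\mathbf 1_{\mathcal B}\big)(G)\le e^{-\kappa/8}\Big(22\,\E h(Z)^2+\kappa^2e^\kappa\,\E h(Z)_-^2\Big).
\end{equation}

\emph{Step 3: averaging removes the other negative values.} Fix $y\in\mathcal V$ and let $Y=\gamma y+\sigma G$. Applying Fact~\ref{fact:bernstein} to the polynomial $h(\gamma y+\sigma\,\cdot\,)$, we get
\[
\E\|J(Y)\|\le\sum_{m\ge0}\Big(\frac{2D}{\sigma L}\Big)^m\E|h(Y)|=2\,\E|h(Y)|.
\]
Since $h_-\le\frac14\|J\|+|h|\mathbf 1_{\mathcal B}$, Eq.~(\ref{eq:mean}) gives
\[
h(\gamma y)=\E|h(Y)|-2\,\E h(Y)_-\ \ge\ -2\,\E\big(|h|\mathbf 1_{\mathcal B}\big)(Y).
\]
If $y$ is now an independent standard Gaussian vector, then $Y$ is standard Gaussian too. By Jensen's inequality,
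\begin{equation}\label{eq:smooth}
\E h(\gamma G)_-^2\le4\,\E\big(h^2\mathbf 1_{\mathcal B}\big)(G)\qquad\text{and}\qquad\E h(\gamma G)^2\le\E h(G)^2 .
\end{equation}

\emph{Step 4: definition of the map.} Given $F$, let $h\in H_{\le D}$ be the unique polynomial for which $h(Z)$ is the orthogonal projection of $e^{t\Delta}F$ on $R_0+\cdots+R_D$. Define $\cG F=h(\gamma G)$. This map is linear, bounded and of finite rank. The first claim follows from $\Delta Z_u=-Z_u$.

Suppose that $0\le F\le1$; we may assume that $h\ne0$. Then $\E h(Z)^2\le1$, so $\E(\cG F)^2\le2$ by Eqs.~(\ref{eq:norms}) and~(\ref{eq:smooth}). Because $e^{t\Delta}F\ge0$, Fact~\ref{fact:spectrum} gives
\[
\E h(Z)_-^2\le\E\big(h(Z)-e^{t\Delta}F\big)^2\le e^{-tD}=e^{-2\kappa}.
\]
As $\kappa^2e^{-\kappa}\le1$, Eqs.~(\ref{eq:bad}) and~(\ref{eq:smooth}) yield $\E(\cG F)_-^2\le92\,e^{-tD/16}$. This proves the second claim.
\end{proof}

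\section{The Worst-Case Cost of Simulating Noisy Entanglement}\label{sc:lower}

Give Alice a projective measurement $\{P_a\}$ with ranks $\alpha_ad$, encoded by $Z$ as in Eq.~(\ref{eq:Z}). Give Bob a projective measurement $\{Q_b\}$ with ranks $\beta_bd$, encoded in the same way by $Z'$ through a basis $1,\varphi'_1,\ldots,\varphi'_{n_2-1}$ of $L^2(\beta)$. Define the matrix
\[
\Gamma(Z,Z')_{uv}=\Tr(Z_uZ'_v)/d^2 .
\]
If $\rho$ is the maximally entangled state, $A_a=P_a$ and $B_b=Q_b^{\mathsf T}$, then Eq.~(\ref{eq:Z}) gives
\begin{equation}\label{eq:pi}
\pi(a,b)=\frac{\Tr(P_aQ_b)}d=\alpha_a\beta_b\Big(1+\sum_{u,v}\varphi_u(a)\,\Gamma(Z,Z')_{uv}\,\varphi'_v(b)\Big).
\end{equation}
Every $p_x$ is thus an affine function of $\Gamma(Z,Z')$. Call a real matrix a \emph{contraction} if its operator norm is at most~1. The next theorem shows that such an affine function is expensive to sample as soon as it is negative at some contraction, even though no pair of measurements realizes that contraction.

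\begin{Theorem}\label{thm:affine}
For every $\mu\in(0,1]$, there are $c_2>0$ and $d_1$ such that the following holds for $d\ge d_1$. Suppose that all $\alpha_a$ and $\beta_b$ are at least $\mu$. Let $\ell$ be an affine function with $\ell(\Gamma_0)\le-\mu$ for some contraction $\Gamma_0$. Any protocol that produces a given output with probability exactly $\ell(\Gamma(Z,Z'))$, for all measurements with these ranks, has cost at least $c_2d^{1/10}$.
\end{Theorem}

\begin{proof}
Let $c$ be the cost and $\varsigma$ the shared randomness. For each value of $\varsigma$, there are at most $2^c$ complete transcripts. The probability of obtaining a transcript and the given output is the product of a function of Alice's input and a function of Bob's. Thus
\begin{equation}\label{eq:rect}
\ell\big(\Gamma(Z,Z')\big)=\E_\varsigma\sum_{k=1}^{2^c}F_{\varsigma,k}(Z)\,F'_{\varsigma,k}(Z'),\qquad0\le F_{\varsigma,k},F'_{\varsigma,k}\le1.
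\end{equation}
Averaging over independent $Z$ and $Z'$ shows that $\ell(0)$ is a probability, so $\ell(0)\le1$.

Let $\cG$ and $\cG'$ be the maps of Theorem~\ref{thm:transfer} for the two parties, with $t=\mu/32$. Since $\Gamma_0$ is a contraction, their standard Gaussian vectors $G$ and $G'$ can be coupled so that
\[
\E\big(\Tr(AG_u)\Tr(A'G'_v)\big)=(\Gamma_0)_{uv}\Tr(AA')
\]
for all Hermitian $A$ and $A'$. Apply $\cG\otimes\cG'$ to Eq.~(\ref{eq:rect}) and take the expectation under this coupling. The maps are bounded and of finite rank, so they commute with $\E_\varsigma$.

On the left, $\Tr(Z_uZ'_v)=\sum_A\Tr(AZ_u)\Tr(AZ'_v)$, where $A$ runs through an orthonormal basis of the $(d^2-1)$-dimensional space of traceless Hermitian matrices. We therefore obtain $\ell(r\Gamma_0)$ with $r=e^{-4t}(1-d^{-2})$. For large $d$, we have $r\ge1-\mu/4$, and so
\[
\ell(r\Gamma_0)=(1-r)\,\ell(0)+r\,\ell(\Gamma_0)\le-\mu/2 .
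\]
On the right, use $yy'\ge-y_-|y'|-|y|\,y'_-$ and the Cauchy--Schwarz inequality. By Theorem~\ref{thm:transfer}, each product contributes at least $-2\sqrt2\exp(-c_1d^{1/10}/2)$. Hence
\[
2^c\ge\frac\mu{4\sqrt2}\exp\big(c_1d^{1/10}/2\big),
\]
which proves the theorem.
\end{proof}

It remains to connect contractions with Euclidean matrices.

\begin{Theorem}\label{thm:lower}
Let $W$ be a channel that is not Euclidean. Every protocol that samples Eq.~(\ref{eq:target}) exactly, for all projective measurements on the maximally entangled state of local dimension $d$, has cost $\Omega(d^{1/10})$. The implied constants depend only on $W$.
\end{Theorem}

\begin{proof}
Choose $x$ such that $W_x$ is not Euclidean. By Fact~\ref{fact:cone} and separation, there is a real matrix $q$ such that $\sum_{a,b}q(a,b)W_x(a,b)<0$ and
\begin{equation}\label{eq:dual}
\sum_{a,b}q(a,b)\big(f(a)-g(b)\big)^2\ge0\qquad\text{for all real functions }f,g.
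\end{equation}
Taking one function to be an indicator and the other to be zero shows that the row and column sums of $q$ are nonnegative. Adding a sufficiently small positive number to every entry preserves both properties of $q$ and makes these sums positive. After rescaling, they form probability vectors $\alpha$ and $\beta$.

Eq.~(\ref{eq:dual}) now reads
\[
2\sum_{a,b}q(a,b)f(a)g(b)\le\sum_a\alpha_af(a)^2+\sum_b\beta_bg(b)^2 .
\]
It follows that the matrix $(\Gamma_0)_{uv}=\sum_{a,b}q(a,b)\varphi_u(a)\varphi'_v(b)$ is a contraction. Expanding in the two orthonormal bases shows that $q(a,b)$ equals the right-hand side of Eq.~(\ref{eq:pi}) with $\Gamma_0$ in place of $\Gamma(Z,Z')$. The affine function
\[
\ell(\Gamma)=\sum_{a,b}W_x(a,b)\,\alpha_a\beta_b\Big(1+\sum_{u,v}\varphi_u(a)\,\Gamma_{uv}\,\varphi'_v(b)\Big)
\]
is therefore negative at $\Gamma_0$.

For each $d$, round $\alpha$ and $\beta$ to probability vectors whose entries are multiples of $1/d$. Choose the corresponding bases by the Gram--Schmidt process so that they converge to the original ones. The resulting functions $\ell_d$ converge to $\ell$. Hence there is a $\mu>0$ such that, for large $d$, all the rounded entries are at least $\mu$ and $\ell_d(\Gamma_0)\le-\mu$. By Eq.~(\ref{eq:pi}), an exact protocol outputs $x$ with probability $\ell_d(\Gamma(Z,Z'))$, and Theorem~\ref{thm:affine} applies.
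\end{proof}

Finding a noise threshold is now a matter of elementary geometry.

\begin{Corollary}\label{cor:thresholds}
In each of the following models, exact simulation for all states and measurements has cost $O(1)$ at any fixed noise rate strictly above the threshold, and requires $\Omega(d^{1/10})$ bits at any fixed rate strictly below it.
\begin{enumerate}
\item With probability $\delta$, the pair of outcomes is replaced by a uniformly random one of the $n=n_1n_2$ pairs. The threshold is $\delta=n/(n+8)$.
\item The outcomes are binary, and each is flipped independently with probability $\epsilon\le1/2$. The threshold is $\epsilon=\sin^2(\pi/8)$.
\end{enumerate}
\end{Corollary}

\begin{proof}
In the first model, let $x=(a,b)$. The matrix $W_x$ has entry $1-\delta+\delta/n$ at $(a,b)$ and $\delta/n$ elsewhere. Take $a'\ne a$ and $b'\ne b$. If $W_x$ is Euclidean, the triangle inequality along the path $f(a),g(b'),f(a'),g(b)$ gives $1-\delta+\delta/n\le9\delta/n$, that is, $\delta\ge n/(n+8)$.

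Conversely, place $f(a)$ at 0, all $g(b')$ with $b'\ne b$ at 1, all $f(a')$ with $a'\ne a$ at 2, and $g(b)$ at 3. The squared distances form a matrix $M$ with entry 9 at $(a,b)$ and 1 elsewhere. We have
\[
W_x=\frac{1-\delta}8\,M+\Big(\frac\delta n-\frac{1-\delta}8\Big),
\]
and the constant term provides slack when $\delta>n/(n+8)$.

For the second model, note that a nonnegative $2\times2$ matrix is Euclidean exactly when the square roots of its entries are the sides of a possibly degenerate quadrilateral. This means that the largest is at most the sum of the other three. Here the condition is $1-\epsilon\le\epsilon+2\sqrt{\epsilon(1-\epsilon)}$, or equivalently $1-2\epsilon\le1/\sqrt2$. If it holds strictly, it survives the subtraction of a small constant from all entries.

In both models, Theorems~\ref{thm:upper} and~\ref{thm:lower} finish the proof.
\end{proof}

When white noise acts on the state rather than on the outcomes, no fixed rate below 1 is enough.

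\begin{Corollary}\label{cor:isotropic}
Fix $v\in(0,1]$. Let $\rho$ be the mixture of the maximally entangled state, with weight $v$, and the maximally mixed state. Exact simulation of all two-outcome projective measurements on $\rho$ has cost $\Omega(d^{1/10})$.
\end{Corollary}

\begin{proof}
Take $\alpha=\beta=(z,1-z)$ with $z=\lfloor vd/4\rfloor/d$, and use the same basis for both parties. The matrix $\Gamma$ is now a scalar, and the outcome $(1,1)$ has probability $\ell(\Gamma)=z^2+vz(1-z)\Gamma$. As $d$ grows, $\ell(-1)$ tends to a limit that is at most $-v^2/8$. Theorem~\ref{thm:affine} applies.
\end{proof}

\section{Conclusion, Discussion and Open Problems}\label{sc:conclusion}

For two parties with shared randomness and a fixed noise channel, we have determined when exact entanglement simulation admits a worst-case bound independent of the dimension, except on the boundary of one convex set of channels. For Euclidean channels with slack, the rejection algorithm can be stopped after a fixed number of trials without losing exactness. For non-Euclidean channels, no protocol of any kind avoids a cost that grows as a power of $d$. When such a channel has positive entries, the exponential gap in the number of qubits is due entirely to asking for exactness and a worst-case guarantee together, since relaxing either one brings the cost back to a constant.

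Several questions remain. We have no reason to think that the exponent $1/10$ is optimal. Is the cost $\Theta(d)$ for every non-Euclidean channel with positive entries, as Theorem~\ref{thm:positive} would allow?

We have not settled the Euclidean channels without slack, which include the critical noise rates in Corollary~\ref{cor:thresholds}. The channel that outputs the parity of two bits is of this kind, and it has constant cost by the Regev--Toner theorem. Do they all have constant cost?

Finally, our dichotomy concerns two parties only, whereas remote sampling makes sense for any number of them. The vector representation behind Fact~\ref{fact:coin} is specific to the bipartite case. It would be interesting to know what replaces the Euclidean condition for three or more parties, even for a restricted family such as the GHZ states of growing local dimension.

\begin{thebibliography}{99}\small
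\bibitem{BDG} G. Brassard, L. Devroye and C. Gravel, Remote sampling with applications to general entanglement simulation, arXiv:1807.06649 (2018).
\bibitem{vN} J. von Neumann, Various techniques used in connection with random digits, \emph{National Bureau of Standards Applied Mathematics Series} 12 (1951), 36--38.
\bibitem{Maudlin} T. Maudlin, Bell's inequality, information transmission, and prism models, \emph{PSA: Proceedings of the Biennial Meeting of the Philosophy of Science Association} 1 (1992), 404--417.
\bibitem{BCT} G. Brassard, R. Cleve and A. Tapp, Cost of exactly simulating quantum entanglement with classical communication, \emph{Physical Review Letters} 83 (1999), 1874.
\bibitem{TB} B. F. Toner and D. Bacon, Communication cost of simulating Bell correlations, \emph{Physical Review Letters} 91 (2003), 187904.
\bibitem{RT} O. Regev and B. Toner, Simulating quantum correlations with finite communication, \emph{SIAM Journal on Computing} 39 (2009), 1562--1580; arXiv:0708.0827.
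\bibitem{GSV} C. de Gois, T. S. R. Santos and C. Vieira, Quantum communication and Bell nonlocality require infinite classical communication to simulate, arXiv:2609.04182 (2026).
\bibitem{CSB} R. Castellano, P. Sekatski and N. Brunner, The cost of classically simulating quantum communication is as high as it could be, arXiv:2610.19060 (2026).
\bibitem{SZ} Y. Shi and Y. Zhu, Tensor norms and the classical communication complexity of nonlocal quantum measurement, \emph{SIAM Journal on Computing} 38 (2008), 753--766.
\bibitem{DKLR} J. Degorre, M. Kaplan, S. Laplante and J. Roland, The communication complexity of non-signaling distributions, arXiv:0804.4859.
\bibitem{NW} M. Navascu\'es and H. Wunderlich, A glance beyond the quantum model, \emph{Proceedings of the Royal Society A} 466 (2010), 881--890.
\bibitem{CLRS} S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer, Approximate constraint satisfaction requires large LP relaxations, \emph{Journal of the ACM} 63 (2016).
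\bibitem{KMR} P. K. Kothari, R. Meka and P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, \emph{Proceedings of STOC} (2017).
\bibitem{Fawzi} H. Fawzi, On polyhedral approximations of the positive semidefinite cone, \emph{Mathematics of Operations Research} 46 (2021).
\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, \emph{Annals of Mathematics} 171 (2010), 295--341.
\bibitem{CGMS} C. L. Canonne, V. Guruswami, R. Meka and M. Sudan, Communication with imperfectly shared randomness, arXiv:1411.3603.
\bibitem{CM} S. Chatterjee and E. Meckes, Multivariate normal approximation using exchangeable pairs, \emph{ALEA} 4 (2008), 257--283.
\bibitem{NP} \c{S}. Nacu and Y. Peres, Fast simulation of new coins from old, \emph{Annals of Applied Probability} 15 (2005), 93--115.
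\bibitem{Koike} K. Koike, On the decomposition of tensor products of the representations of the classical groups: by means of the universal characters, \emph{Advances in Mathematics} 74 (1989), 57--86.
\bibitem{EI} A. Eskenazis and P. Ivanisvili, Dimension independent Bernstein--Markov inequalities in Gauss space, \emph{Journal of Approximation Theory} 253 (2020).
\bibitem{Zygmund} A. Zygmund, \emph{Trigonometric Series}, Volume II, Chapter X, Cambridge University Press, 1959.
\end{thebibliography}

\end{document}
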